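# A Trace Threshold for Spurious Stationary Points in Random Linear Complementarity Problems with Dominant Skew-Symmetric Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedlander, Martínez and Santos reduced the linear complementarity problem to a minimization problem with simple bounds whose stationary points are solutions in the feasible monotone case. They expected the reduction to be useful for many nonmonotone problems as well. We study matrices $B+S$, where $B$ is positive semidefinite with a random skew-symmetric part, and $S$ is a randomly rotated symmetric matrix whose norm is at most a small, dimension-independent fraction of the size of that random part. If the mean eigenvalue of $S$ is at least a fixed positive fraction of $\|S\|$ and the penalty parameter is large enough, then, for each prescribed right-hand side or solution, with high probability the only stationary point is the solution. This includes matrices that are not $P_0$. The criterion is sharp: if $B$ is skew-symmetric and the mean eigenvalue is negative by the same margin, then with high probability almost every right-hand side has a stationary point that is not a solution. In the positive case we also give dimension-independent iteration bounds and a partial extension to variational inequalities.

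**Key words:** Linear complementarity problem, bound constrained minimization, stationary points, global minimizers, random matrices.

**AMS (MOS) Subject Classifications.** 90C33, 90C26, 60B20

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x,z\in\mathbb R^n$ with

$$z=Mx+q,\qquad x^Tz=0,\qquad x,z\ge0.\tag{1}$$

Friedlander, Martínez and Santos [9] proposed to solve (1), and its horizontal generalization, by applying a local method to

$$\text{Minimize } f(x,z)=\rho\|Mx+q-z\|^2+(x^Tz)^p\quad\text{subject to } x\ge0,\ z\ge0,\tag{2}$$

where $\rho>0$ and $p>1$. We call a stationary point of (2) *spurious* if it does not solve (1). It is proved in [9] that a feasible problem with positive semidefinite $M$ has no spurious points.

The authors of [9] conjectured that the approach often works without monotonicity. At a spurious point of a feasible problem, the residual $r=Mx+q-z$ satisfies $r^TMr<0$, and they argued that this is a restrictive condition. They tested the conjecture on sums of a random skew-symmetric matrix and a randomly rotated symmetric matrix with $\pi$ positive and $\nu$ negative eigenvalues. The difficulty in turning their argument into a proof is that $r$ depends on $M$, and there are exponentially many possible active sets.

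Later work enlarged the class of matrices. Row sufficiency is enough for reformulations of the type (2) (see [8]). It is also exactly the condition under which, for all $q$, the Karush–Kuhn–Tucker points of the classical quadratic program associated with (1) are solutions [3]. For the Fischer–Burmeister function it is enough that $M$ be a $P_0$-matrix, that is, that its principal minors be nonnegative [7]. Complexity bounds in terms of the handicap [6] require sufficient matrices. All these classes are contained in $P_0$.

In this paper we go outside $P_0$. We take $M=B+S$, where $B$ is an arbitrary positive semidefinite matrix plus skew-symmetric noise, normalized so that $\|B\|\le1$. The matrix $S$ is symmetric and randomly rotated. We assume that its mean eigenvalue $\tau$ satisfies $|\tau|\ge\mu\|S\|$ for a fixed $\mu>0$, and that $\|S\|$ is below a constant depending only on $\mu$ and the noise level. The following statements hold with exponentially small probability of failure.

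* If $\tau>0$, then for each prescribed right-hand side, or prescribed solution, and all sufficiently large $\rho$, problem (2) has exactly one stationary point, and it solves (1) (Theorem 2). With suitable parameters, projected gradients converge to it at a rate independent of $n$ (Theorem 5).
* If $\tau<0$ and $B$ is skew-symmetric, then (2) has spurious points for almost every $q$, and also when a strictly complementary solution is prescribed (Theorem 3).
* If $B$ is skew-symmetric, $\tau/\|S\|$ is small and $S$ has an eigenvalue at most $-\|S\|/2$, then $M$ is not a $P_0$-matrix (Theorem 4).

Thus the mean eigenvalue takes the role that the smallest eigenvalue has in [9]. For the test problems of [9], with uniformly distributed rotations, $p=2$ and $\rho$ at least a large multiple of $\sqrt n$, spurious points disappear asymptotically at $\pi=\nu$ (Corollary 1). We know of no earlier result that excludes all spurious points for a dense random family outside $P_0$.

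Several earlier ideas are related to ours. A linear differential equation can be stabilized by a skew-symmetric term exactly when its trace has the right sign [4]. Todd [15] bounded the expected number of pivots for sign-invariant random LCPs. For $M$ equal to $\kappa I$ plus a normalized Gaussian matrix whose opposite entries have correlation $\gamma$, nonrigorous calculations in theoretical ecology predict a unique solution when $\kappa>(1+\gamma)/\sqrt2$ (see [1], [12]). The rigorous analysis in [10] assumes the monotonicity condition $\kappa>\sqrt{2(1+\gamma)}$. Our uniqueness statement agrees with the prediction as $\gamma\to-1$. These papers do not study stationary points of merit functions. Restricting a curvature condition to a small set of directions is familiar in statistics [11], and the net argument of Lemma 3 is in the spirit of [14].

Section 2 contains the results on stationary points. Section 3 treats algorithms, the test problems of [9] and variational inequalities. Limitations are discussed in Section 4.

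## 2. Main Results

Norms are Euclidean or spectral. Positive semidefinite matrices need not be symmetric. We write $y_I$ for a subvector, and $y=y_+-y_-$ for the decomposition into positive and negative parts. Unless stated otherwise, $M=B+S$ and $q$ satisfy the following hypotheses.

**(H1)** $B=B_0+W$, where $B_0$ is deterministic and positive semidefinite and $W$ is skew-symmetric. The entries $W_{ij}$, $i<j$, are independent and have densities bounded by $K\sqrt n$, where $K\ge1$.

**(H2)** $S=O\Lambda O^T$, where $\Lambda\ne0$ is a deterministic diagonal matrix and $O$ is a uniformly distributed orthogonal matrix, independent of $W$. We write $\varepsilon=\|\Lambda\|$ and $\tau=\operatorname{tr}\Lambda/n$.

**(H3)** $q=v-Mu$, where $u,v\in\mathbb R^n$ are arbitrary deterministic vectors.

The choice $u=0$ prescribes the right-hand side. A nonnegative complementary pair $(u,v)$ prescribes a solution, which may be degenerate.

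We say that an assertion holds *with high probability* if, for $n\ge n_0$,

$$\Pr\{\|B\|\le1\text{ and the assertion fails}\}\le e^{-cn}.$$

Here $c>0$ and $n_0$ depend only on $K$ and on the constants fixed in the statement. They do not depend on $B_0,\Lambda,u,v$. In the proofs we work on the event $\|B\|\le1$.

DEFINITION. A vector $d\ne0$ is *$\eta$-admissible for $(M,q)$* if $d=x-x'$ for some nonnegative pairs $(x,z)$, $(x',z')$ with

$$\|Mx+q-z\|,\ \|Mx'+q-z'\|\le\eta\|d\|,\qquad x^Tz,\ x'^Tz'\le\eta\|d\|^2.\tag{3}$$

The first lemma is deterministic. It refines Theorem 1 of [9] by showing that the multipliers at a spurious point form a second approximate solution.

LEMMA 1. *Let $B$ be positive semidefinite with $\|B\|\le1$, and let $M=B+S$ with $\varepsilon=\|S\|\le\eta^2/64$, where $0<\eta\le1$. Assume that*

$$\rho\ge\frac p2\Big(\frac2\eta\Big)^{2p-1}(\varepsilon\|q\|^2)^{p-1}.\tag{4}$$

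*If (2) has a spurious point, then some $d$ with $d^TMd\le0$ is $\eta$-admissible for $(M,q)$ or for $(M,0)$.*

*Proof.* Any $d$ with $d^TMd\le0$ satisfies $0\le d^TBd\le\varepsilon\|d\|^2$. Moreover, $\|(B+B^T)d\|^2\le4d^TBd$. Hence

$$-d^TMd\le\varepsilon\|d\|^2,\qquad\|(M+M^T)d\|\le(2\sqrt\varepsilon+2\varepsilon)\|d\|\le\tfrac\eta2\|d\|.\tag{5}$$

Let $(x,z)$ be spurious, $r=Mx+q-z$ and $g=x^Tz$. The optimality conditions are

$$0\le x\ \perp\ 2\rho M^Tr+pg^{p-1}z\ge0,\qquad0\le z\ \perp\ -2\rho r+pg^{p-1}x\ge0.\tag{6}$$

Suppose that $g=0$. Then $d=-r$ is nonzero, $d\ge0$ and $M^Td\le0$, so $d^TMd\le0$. By (5), the pairs $(d,-M^Td)$ and $(0,0)$ show that $d$ is admissible for $(M,0)$.

Suppose now that $g>0$, and define

$$t=\frac{pg^{p-1}}{2\rho},\qquad d=\frac rt,\qquad x'=x-d,\qquad z'=z+M^Td.$$

By (6), $x',z'\ge0$ and $x^Tz'=x'^Tz=0$. Therefore

$$d^TMd=(x-x')^T(z'-z)=-x^Tz-x'^Tz'<0.$$

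By (5), both products are at most $\varepsilon\|d\|^2$. The residuals of the two pairs are $td$ and $td-(M+M^T)d$, so it remains to prove that $t\le\eta/2$.

We have

$$t\|d\|^2=d^Tr=(z'-z)^Tx+d^Tq-(x-x')^Tz=d^Tq-2g.$$

Thus $t\|d\|\le\|q\|$, and $g\le\varepsilon\|q\|^2/t^2$. The definition of $t$ now gives $t^{2p-1}\le\frac p{2\rho}(\varepsilon\|q\|^2)^{p-1}$, and (4) yields $t\le\eta/2$. QED

We will show that all admissible vectors lie near a small family of subspaces that does not depend on $S$. We use the following theorem of Rudelson and Vershynin [13, Theorem 1.1]: if a random vector has independent coordinates with densities bounded by $K$, then its orthogonal projection onto any $m$-dimensional subspace has density bounded by $(CK)^m$, where $C$ is an absolute constant.

LEMMA 2. *There is an absolute constant $C_0\ge1$ such that, for fixed $h\ne0$, $b\in\mathbb R^n$, $s>0$ and an index set $J$ with $|J|\ge2$,*

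$$\Pr\{\|(Bh+b)_J\|\le s\|h\|\}\le e^n(C_0Ks)^{|J|-1}.$$

*Proof.* Let $\|h\|=1$ and $m=|J|-1$. Choose an $m$-dimensional subspace $Y$ of vectors supported on $J$ and orthogonal to $h$. For $y\in Y$,

$$y^TWh=\sum_{i<j}W_{ij}(y_ih_j-y_jh_i),$$

and the map $y\mapsto(y_ih_j-y_jh_i)_{i<j}$ is an isometry on $Y$. By the quoted theorem, the projection of $\sqrt n\,Wh$ onto $Y$ has density at most $(CK)^m$. The event confines this projection to a fixed ball of radius $s\sqrt n$, whose volume is at most $(2\pi es^2n/m)^{m/2}$. Finally, $(n/m)^{m/2}\le e^n$. QED

LEMMA 3. *For each $\delta\in(0,1)$ there is $\theta=\theta(\delta,K)\in(0,1)$ with the following property. Fix $\bar u,\bar v\in\mathbb R^n$, where $n\ge2/\delta$. The probability that $\|B\|\le1$ and that there exist a unit vector $h$ and index sets $I,J$ with*

$$|I|+|J|\ge(1+\delta)n,\qquad\|(h+\bar u)_I\|\le\theta,\qquad\|(Bh+\bar v)_J\|\le\theta\tag{7}$$

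*is at most $e^{-n}$.*

*Proof.* Fix $I$ and $J$. Among the unit vectors with $\|(h+\bar u)_I\|\le\theta$, choose a maximal set whose restrictions to $I^c$ are $\theta$-separated. This set has at most $(3/\theta)^{n-|I|}$ points and is a $3\theta$-net. If (7) holds, one of its points satisfies $\|(Bh+\bar v)_J\|\le4\theta$. By Lemma 2 and a union bound over the net and over $I,J$, the probability is at most

$$4^n(12eC_0K)^n\theta^{\delta n-1}.$$

Take $\theta=(48e^2C_0K)^{-2/\delta}$. QED

LEMMA 4. *For each $a\in(0,1)$ there is $\eta=\eta(a,K)\in(0,1)$ such that, with high probability, there is a family $\mathcal V$ of at most $e^{an}$ subspaces of dimension at most $an$, determined by $B,u,v$, with the following property. For every matrix $S$ with $\|S\|\le\eta$, every $\eta$-admissible vector $d$ for $(B+S,\ v-(B+S)u)$ lies within distance $a\|d\|$ of a member of $\mathcal V$.*

*Proof.* Choose $\delta\le a/9$ so small that there are at most $e^{an/2}$ index sets of size at most $7\delta n$. Take $\theta$ from Lemma 3, and put

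$$\eta=\frac{a\delta\theta^2}{136},\qquad\omega=\frac\theta{2\sqrt n},\qquad N=\lceil n/\eta\rceil.$$

*Step 1: reduction to polynomially many scales.* Let $\chi$ act on each coordinate by projecting it onto $[-2,2]$ and then rounding up to a multiple of $1/N$. Each coordinate of $(\chi(u/R),\chi(v/R))$ is a monotone function of $R>0$ with at most $2N+1$ values. So these pairs form a deterministic set $\mathcal U$ with at most $4nN+1$ elements. With high probability, (7) is impossible for every $(\bar u,\bar v)\in\mathcal U\cup\{(0,0)\}$. We assume this from now on.

For $(\bar u,\bar v)\in\mathcal U$, let $\mathcal A(\bar u,\bar v)$ be the set of pairs $(\bar x,\bar z)\ge0$ such that

$$\|\bar x-\bar u\|=1,\qquad\|\bar z-\bar v-B(\bar x-\bar u)\|\le3\eta,\qquad\bar x^T\bar z\le11\eta.$$

This set does not depend on $S$.

Let $d=x-x'$ satisfy (3). After exchanging the pairs if necessary, $R=\|x-u\|\ge\|x'-u\|$, so that $\|d\|\le2R$. Put $h=(x-u)/R$ and $k=(z-v)/R$. Then $\|k-Bh\|\le3\eta$ and $\|k\|\le2$. Define

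$$\bar u=\chi(u/R),\qquad\bar v=\chi(v/R),\qquad\bar x=\bar u+h,\qquad\bar z=\bar v+k.$$

Since $x,z\ge0$, no coordinate of $u/R$ or $v/R$ is below $-2$. It follows that

$$0\le\bar x_i\le\min\{3,\ x_i/R+1/N\},\qquad0\le\bar z_i\le\min\{4,\ z_i/R+1/N\}.\tag{8}$$

Hence $\bar x^T\bar z\le x^Tz/R^2+7n/N\le11\eta$, and $(\bar x,\bar z)\in\mathcal A(\bar u,\bar v)$.

*Step 2: each scale has essentially one support.* For an element of $\mathcal A(\bar u,\bar v)$, let $X=\{i:\bar x_i>\omega\}$ and $Z=\{i:\bar z_i>\omega\}$. The two norm inequalities in (7) hold with $h=\bar x-\bar u$, $I=X^c$ and $J=Z^c$. Therefore $|X|+|Z|>(1-\delta)n$. Also $|X\cap Z|\le11\eta/\omega^2\le\delta n$. Thus

$$|(X\cup Z)^c|\le2\delta n.\tag{9}$$

In each nonempty $\mathcal A(\bar u,\bar v)$, fix an element $(x^0,z^0)$ with sets $X^0,Z^0$, taking $X^0$ first in some fixed ordering of the index sets. Put $T=X^0$.

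Since $B$ is positive semidefinite, every element of the same set satisfies $(\bar x-x^0)^T(\bar z-z^0)\ge-12\eta$. So $\bar x^Tz^0+\bar z^Tx^0\le34\eta$, and

$$|X\cap Z^0|+|Z\cap X^0|\le34\eta/\omega^2\le\delta n.\tag{10}$$

The set $E_0=(T\setminus X)\cup(T^c\setminus Z)$ is contained in

$$(X\cup Z)^c\cup(X^0\cup Z^0)^c\cup(X\cap Z^0)\cup(Z\cap X^0).$$

By (9) and (10), $|E_0|\le5\delta n$. For the element constructed in Step 1, (8) and $1/N\le\omega/2$ give

$$x_i\ge\omega\|d\|/4\quad(i\in T\setminus E_0),\qquad z_i\ge\omega\|d\|/4\quad(i\in T^c\setminus E_0).\tag{11}$$

*Step 3: approximate linear equations for $d$.* By (3), $\|z-z'-Bd\|\le3\eta\|d\|$. Hence $d^T(z-z')\ge-3\eta\|d\|^2$, which gives

$$x^Tz+x^Tz'+x'^Tz\le6\eta\|d\|^2.$$

Using (11), $|z_i-z_i'|\le z_i+z_i'$ and $|d_i|\le x_i+x_i'$, we obtain

$$\sum_{i\in T\setminus E_0}|z_i-z_i'|+\sum_{i\in T^c\setminus E_0}|d_i|\le\frac{48\eta\sqrt n}\theta\|d\|.$$

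Add to $E_0$ the indices of the $\lceil\delta n\rceil$ largest terms on the left. The resulting set $E$ has at most $7\delta n$ elements. The Euclidean norm of the remaining terms is at most the whole sum divided by $\sqrt{\delta n}$. Thus the linear map

$$L_{T,E}\,y=\big(y_{T^c\setminus E},\ (By)_{T\setminus E}\big)$$

satisfies

$$\|L_{T,E}\,d\|\le\frac{51\eta}{\theta\sqrt\delta}\|d\|\le a\theta\|d\|.\tag{12}$$

*Step 4: the subspaces.* Let $V_{T,E}$ be the span of the eigenvectors of $L_{T,E}^TL_{T,E}$ with eigenvalues at most $\theta^2$. By (12), the distance from $d$ to $V_{T,E}$ is at most $a\|d\|$. Let $\mathcal V$ consist of these subspaces, for the sets $T$ of Step 2 and all $E$ with $|E|\le7\delta n$. For large $n$ it has at most $(4nN+1)e^{an/2}\le e^{an}$ members.

Suppose that $m=\dim V_{T,E}>9\delta n$, and put $I_0=T^c\setminus E$. No unit vector of $V_{T,E}$ is supported on $I_0$, because $\theta<1$. Hence $|I_0^c|\ge m$. Choose $I_1\subset I_0^c$ with $|I_1|=m-1$, and a unit vector $h\in V_{T,E}$ that vanishes on $I_1$. For $I=I_0\cup I_1$ and $J=T\setminus E$,

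$$|I|+|J|=n-|E|+m-1\ge(1+\delta)n.$$

So (7) holds with $\bar u=\bar v=0$, a contradiction. Therefore $m\le9\delta n\le an$. QED

The next lemma is a standard consequence of concentration on the sphere.

LEMMA 5. *For each $\beta\in(0,1)$ there is $a\in(0,1)$ with the following property. Fix a family of at most $e^{an}$ subspaces of dimension at most $an$. With probability at least $1-2e^{-an}$,*

$$|d^TSd-\tau\|d\|^2|\le\beta\varepsilon$$

*for all $d$ with $\|d\|\le1$ that lie within distance $a$ of a member of the family.*

*Proof.* For a fixed unit vector $y$, the vector $O^Ty$ is uniform on the sphere. The quadratic form of $\Lambda$ is $2\varepsilon$-Lipschitz there and has mean $\tau$. By Lévy's inequality [16, Section 5.1],

$$\Pr\{|y^TSy-\tau|>\beta\varepsilon/4\}\le2e^{-c_0\beta^2n}$$

with an absolute constant $c_0>0$. Choose $a\le\beta/8$ with $(2+\log9)a\le c_0\beta^2$.

Apply this bound to a $1/4$-net, with at most $9^{an}$ points, of the unit sphere of each subspace. The norm of a quadratic form is at most twice its largest absolute value on such a net. So, with the stated probability, the form of $S-\tau I$ has norm at most $\beta\varepsilon/2$ on every subspace of the family. Replacing $d$ by its projection onto the nearby subspace changes the value of the form by at most $4a\varepsilon\le\beta\varepsilon/2$. QED

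THEOREM 1. *Assume (H1)–(H3). For each $\beta\in(0,1)$ there is $\eta=\eta(\beta,K)\in(0,1)$ such that, if $\varepsilon\le\eta$, then with high probability every $\eta$-admissible vector $d$ for $(M,q)$ or for $(M,0)$ satisfies*

$$|d^TSd-\tau\|d\|^2|\le\beta\varepsilon\|d\|^2.$$

*Proof.* Take $a$ from Lemma 5, and apply Lemma 4 to $(u,v)$ and to $(0,0)$. Both families are independent of $O$. Condition on $B$ and apply Lemma 5 to each of them. QED

In Theorems 2, 3 and 5 we fix $\mu\in(0,1)$, and we put $\eta=\eta(\mu/2,K)$ and $\varepsilon_0=\eta^2/64$.

THEOREM 2. *Assume (H1)–(H3), $\varepsilon\le\varepsilon_0$ and $\tau\ge\mu\varepsilon$. With high probability, (1) has exactly one solution, and it is the only stationary point of (2) for all $p>1$ and all $\rho>0$ satisfying (4).*

*Proof.* By Theorem 1, every $\eta$-admissible vector for $(M,q)$ or $(M,0)$ satisfies

$$d^TMd\ge\kappa\|d\|^2,\qquad\kappa=\mu\varepsilon/2.\tag{13}$$

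By Lemma 1, there are no spurious points.

Suppose that a level set of $f$ is unbounded. Normalizing a divergent sequence in it, we obtain $h\ne0$ with $h\ge0$, $Mh\ge0$ and $h^TMh=0$. This vector is admissible for $(M,0)$, contrary to (13). Thus $f$ attains its minimum. The minimizer is stationary, so it solves (1).

Finally, the difference $d$ of two distinct solutions would be admissible and would satisfy $d^TMd=-x^Tz'-x'^Tz\le0$, again contrary to (13). QED

THEOREM 3. *Assume (H1)–(H3) with $B_0$ skew-symmetric, $\varepsilon\le\varepsilon_0$ and $\tau\le-\mu\varepsilon$. With high probability, the following hold for all $\rho>0$ and $p>1$.*

*(a) If $u,v\ge0$, $u^Tv=0$ and $u+v>0$, then (1) has a solution other than $(u,v)$, and (2) has a spurious point.*

*(b) Problem (2) has a spurious point for every right-hand side outside a finite union of hyperplanes.*

*Proof.* By Theorem 1, every $\eta$-admissible vector for $(M,q)$ or $(M,0)$ satisfies

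$$d^TMd=d^TSd<0.\tag{14}$$

If $h\ne0$, $h\ge0$ and $Mh\ge0$, then $0\le h^TMh\le\varepsilon\|h\|^2$. So $h$ is admissible for $(M,0)$, contrary to (14). Hence no such $h$ exists. As in Theorem 2, $f$ has compact level sets for every right-hand side.

The solutions of (1) correspond to the solutions of $F(y)=-q$, where $F(y)=My_+-y_-$. The map $F$ is positively homogeneous and vanishes only at the origin. So it is proper, and its degree does not depend on the target. It never takes the value $(1,\dots,1)^T$, so the degree is zero.

Call a solution *regular* if $x+z>0$ and the principal submatrix of $M$ on the support of $x$ is nonsingular. A regular solution $w_*$ is isolated and has local degree $\pm1$. Therefore there is another solution $w'$. We show, by the mountain pass argument, that a spurious point then exists.

Let $c_*$ be the infimum of $\max f$ over the paths from $w_*$ to $w'$ in $\mathbb R^{2n}_+$. Since $w_*$ is an isolated zero of $f$, we have $c_*>0$. The continuous field $\xi(w)=(w-\nabla f(w))_+-w$ vanishes exactly at the stationary points and satisfies $\nabla f^T\xi\le-\|\xi\|^2$.

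If there are no spurious points, then $\|\xi\|\ge b>0$ on the compact set $\{c_*/2\le f\le c_*+1\}$. For small $s>0$, the map $w\mapsto w+s\xi(w)$ preserves the orthant, decreases $f$ by at least $sb^2/2$ on this set, and maps $\{f\le c_*/2\}$ into $\{f\le3c_*/4\}$. It fixes $w_*$ and $w'$. Applying it to a nearly optimal path contradicts the definition of $c_*$.

In (a), the solution $(u,v)$ is regular. Otherwise, a small null vector $d$ of the principal submatrix, extended by zeros, would give a solution $(u+d,v+Md)$. Then $d$ would be admissible with $d^TMd=0$, contrary to (14).

For (b), observe that all solutions are regular when the right-hand side avoids a finite union of hyperplanes. If there is a solution, the preceding argument applies. If there is none, the global minimizer of $f$ is spurious. QED

We next show that Theorem 2 does not follow from membership in the known matrix classes.

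THEOREM 4. *Assume (H1)–(H2) with $B_0$ skew-symmetric. There are $\mu_0,\varepsilon_1>0$, depending only on $K$, with the following property. If $\varepsilon\le\varepsilon_1$, $\tau\le\mu_0\varepsilon$ and $\Lambda$ has a diagonal entry $\lambda\le-\varepsilon/2$, then with high probability $M$ is not a $P_0$-matrix.*

*Proof.* Let $w$ be the column of $O$ associated with $\lambda$, and let $\Sigma=\operatorname{diag}(\operatorname{sign}w_i)$. These signs are independent, uniform and independent of $B$.

Suppose that $M$ is a $P_0$-matrix. Then $\Sigma M\Sigma+tI$ is a $P$-matrix for every $t>0$, so it maps some positive vector to a positive vector [2, Chapter 3]. Letting $t\to0$, we obtain a unit vector $h$ with

$$\Sigma h\ge0,\qquad\Sigma Mh\ge0,\qquad\text{and hence}\qquad0\le h^TMh=h^TSh\le\varepsilon.\tag{15}$$

We first prove that, with high probability, every such $h$ satisfies $w^Th\ge c_1$, where $c_1=c_1(K)>0$.

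Fix a unit vector $y$. By Lemma 2 and a union bound over index sets, there is $s=s(K)\in(0,1)$ such that, except with probability $e^{-n}$, more than $n/2$ coordinates of $By$ exceed $3s/\sqrt n$ in absolute value. By Hoeffding's inequality, $\Sigma$ makes at least $n/8$ of them negative, except with probability $e^{-n/16}$. In that case $\|(\Sigma By)_-\|\ge s$.

For small $b=b(K)>0$, the unit vectors with at most $bn$ nonzero entries have an $s/4$-net with at most $e^{n/32}$ points. So, with high probability, all vectors with at most $bn$ nonzero entries satisfy

$$\|(\Sigma By)_-\|\ge\tfrac{3s}4\|y\|.$$

Take $\varepsilon_1\le s/4$. Then (15) gives $\|(\Sigma Bh)_-\|\le s/4$. Let $\tilde h$ be obtained from $h$ by setting to zero its $\lfloor bn\rfloor$ entries of largest absolute value. Then

$$\tfrac{3s}4(1-\|\tilde h\|)\le\tfrac s4+\|\tilde h\|,$$

so $\|\tilde h\|\ge s/4$. Since $\|\tilde h\|_\infty^2\le1/(bn)$, at least $b_1n$ entries of $h$ have absolute value at least $s/(8\sqrt n)$, where $b_1=3s^2b/64$.

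The vector $w$ is distributed as a normalized Gaussian vector. So, for some $b_2=b_2(K)>0$, with high probability all but $b_1n/2$ of its entries have absolute value at least $b_2/\sqrt n$. Therefore

$$w^Th=\sum_i|w_i||h_i|\ge c_1:=b_1b_2s/16.$$

Put $\mu_0=\beta=c_1^2/8$, take $a$ from Lemma 5, and condition on $w$. The matrix $\Sigma B\Sigma$ satisfies (H1). Apply Lemma 4 to it, with $u=v=0$ and parameter $a/2$, and take $\varepsilon_1$ below the resulting $\eta$. By (15), $\Sigma h$ is admissible for $(\Sigma M\Sigma,0)$. Hence the projection $h_\perp$ of $h$ onto $w^\perp$ lies within $a/2$ of one of at most $e^{an/2}$ subspaces of $w^\perp$. These have dimension at most $an/2$ and depend only on $B$ and $w$.

Given $B$ and $w$, the restriction of $S$ to $w^\perp$ is uniformly rotated. Its mean eigenvalue is $(n\tau-\lambda)/(n-1)\le2\mu_0\varepsilon$ for large $n$. By Lemma 5 in dimension $n-1$,

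$$h^TSh=\lambda(w^Th)^2+h_\perp^TSh_\perp\le(-c_1^2/2+2\mu_0+\beta)\varepsilon<0.$$

This contradicts (15). QED

REMARKS. The lower bound (4) tends to zero with $\|S\|$, in agreement with the freedom to choose any $\rho>0$ in the monotone case [9].

The mountain pass argument uses only that $f$ is nonnegative and continuously differentiable on a closed convex set, has compact level sets and vanishes exactly at the solutions. In the situation of Theorem 3(a), no merit function with these properties can avoid spurious points.

## 3. Algorithms and Applications

### 3.1. Iteration bounds

THEOREM 5. *Under the hypotheses of Theorem 2, the following hold with high probability, where $w_*=(x_*,z_*)$ is the solution of (1).*

*(a) Let $w_0\ge0$, and let $D>0$ satisfy $D\ge\max\{\|w_*\|,\|w_0-w_*\|\}$. Take $p=2$ and $\rho=4D^2$. The iterates*

$$w_{j+1}=\Big(w_j-\frac1{64D^2}\nabla f(w_j)\Big)_+$$

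*converge to $w_*$, and $\min_{j<k}f(w_j)\le86D^4/k$.*

*(b) For any $x_0$, let $x_{j+1}$ solve the strongly monotone LCP with data $(M+I,\ q-x_j)$. Then*

$$\|x_k-x_*\|^2\le(1+\mu\varepsilon)^{-k}\|x_0-x_*\|^2.$$

*Proof.* For $w=(x,z)\ge0$, put $h=x-x_*$, $r=Mx+q-z$ and $g=x^Tz$. We claim that

$$h^TMh\ge\kappa\|h\|^2-\tfrac14\big(g+\min\{\|r\|^2,\|h\|\|r\|\}\big).\tag{16}$$

Let $h\ne0$. If $g\le\eta\|h\|^2$ and $\|r\|\le\eta\|h\|$, then $h$ is admissible and (13) applies. Otherwise the expression in parentheses is at least $\eta^2\|h\|^2$, and (16) follows from $h^TMh\ge-\varepsilon\|h\|^2$ and $\kappa+\varepsilon\le\eta^2/4$.

(a) Suppose that $\|w-w_*\|\le D$. Since $z-z_*=Mh-r$ and $x_*^Tz_*=0$, a direct calculation and (16) give

$$\tfrac12\nabla f(w)^T(w-w_*)=f+g(h^TMh-h^Tr)\ge f-\tfrac14g^2-\tfrac54Dg\|r\|\ge\tfrac7{16}f.$$

Moreover, $\|(M,-I)\|^2\le3$ and $\|w\|\le2D$, so

$$\|\nabla f(w)\|^2\le4(3\rho+4D^2)f=64D^2f.$$

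The projection is nonexpansive. By induction, the iterates stay within distance $D$ of $w_*$, and

$$\|w_{j+1}-w_*\|^2\le\|w_j-w_*\|^2-\frac3{256D^2}f(w_j).$$

Hence $\sum_jf(w_j)\le86D^4$. Every limit point is a solution, so it equals $w_*$.

(b) Take $x=x_{j+1}$, and let $z$ be its slack in the subproblem. Then $g=0$ and $r=x_j-x_{j+1}$. Since $h^T(z-z_*)\le0$, (16) gives

$$h^Tr\ge\kappa\|h\|^2-\tfrac14\|r\|^2.\tag{17}$$

Therefore $\|x_j-x_*\|^2=\|h+r\|^2\ge(1+2\kappa)\|h\|^2$. QED

An iteration in (a) needs one product with $M$ and one with $M^T$, and no factorization. The method in (b) is the proximal point method, and its subproblems are covered by [9]. Inequality (17) is a strengthened form of the weak Minty condition of [5].

### 3.2. The random test problems of [9]

In [9, Section 3.1], $M=A+O\Lambda O^T$. The matrix $A$ is skew-symmetric with entries in $[-10,10]$. The diagonal matrix $\Lambda$ has $\pi$ entries in $(0,10)$, $\nu$ entries in $(-10,0)$ and zeros elsewhere. A solution $(x_*,z_*)$ is prescribed, with one variable of each pair in $(0,10)$ and the other equal to zero.

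We take all these entries independent and uniform. We also take $O$ uniformly distributed, whereas [9] generates it as a product of reflections.

COROLLARY 1. *Consider this model with $p=2$, and fix $\alpha\in(0,1)$. There are $C,c>0$ depending on $\alpha$, and an absolute constant $\alpha_0>0$, such that for large $n$ the following hold with probability at least $1-e^{-cn}$.*

*(a) If $\pi-\nu\ge\alpha n$, then $(x_*,z_*)$ is the only stationary point of (2) for every $\rho\ge C\sqrt n$.*

*(b) If $\nu-\pi\ge\alpha n$, then (2) has a spurious point for every $\rho>0$.*

*(c) If $\nu\ge\alpha n$ and $\pi-\nu\le\alpha_0n$, then $M$ is not a $P_0$-matrix.*

*Proof.* For an absolute constant $C_1$, we have $\|A\|\le L=C_1\sqrt n$ except with probability $e^{-n}$ [16, Section 4.4]. Dividing $M,q,z$ by $L$ divides $f$ by $L^2$ and does not change $\rho$. The matrix $B=A/L$ satisfies (H1) with an absolute constant $K$. After this scaling, $\varepsilon\le10/L\to0$ and $\|q\|^2=O(n)$. So the right-hand side of (4) is $O(\sqrt n)$.

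Before scaling, $\operatorname{tr}\Lambda$ has mean $5(\pi-\nu)$. By Hoeffding's inequality, it is at least $4\alpha n$ in case (a), at most $-4\alpha n$ in case (b), and at most $6\alpha_0n$ in case (c), except with exponentially small probability. In case (c), some entry of $\Lambda$ is below $-5$ with probability $1-2^{-\nu}$.

Now condition on $\Lambda,x_*,z_*$. Apply Theorems 2 and 3 with $\mu=2\alpha/5$, and Theorem 4 with $\alpha_0=\mu_0/2$. QED

Parts (a) and (c) hold together when $\pi+\nu=n$ and $\pi$ exceeds $\nu$ by a small fixed fraction of $n$. Then almost half of the eigenvalues of the symmetric part are negative and $M$ has a negative principal minor, but (2) has a single stationary point.

### 3.3. Nonlinear problems and variational inequalities

The paper [9] closes by pointing to nonlinear complementarity problems and variational inequalities. When a solution is prescribed, (17) extends to them over an exponentially wide range of distances.

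Let $\mathcal T$ be a deterministic maximal monotone operator on $\mathbb R^n$ with $0\in\mathcal T(x_*)$. An example is a continuous monotone map plus the normal cone of a closed convex set. Define

$$\mathcal F(x)=\mathcal T(x)+(W+S)(x-x_*).$$

We use two facts about a subset $\mathcal A$ of the unit ball containing the origin, with Gaussian width $\operatorname w(\mathcal A)=\mathbb E\sup_{h\in\mathcal A}\zeta^Th$, where $\zeta$ is standard Gaussian. In both, $c_2>0$ is an absolute constant.

* (Dvoretzky–Milman [16, Section 11.3].) If $\operatorname w(\mathcal A)\ge b\sqrt n$ and $n$ is large, then some linear map of norm at most one into $\mathbb R^m$, $m=\lfloor c_2b^2n\rfloor$, takes $\operatorname{conv}\mathcal A$ to a set containing a ball of radius $b/6$.
* (Sudakov [16, Section 7.4].) The set $\mathcal A$ has an $a$-net with at most $\exp(\operatorname w(\mathcal A)^2/(c_2a^2))$ points.

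THEOREM 6. *Assume (H1)–(H2) with $B=W$, and fix $\mu\in(0,1)$. There is $\varepsilon_2=\varepsilon_2(\mu,K)>0$ such that, if $\varepsilon\le\varepsilon_2$ and $\tau\ge\mu\varepsilon$, the following holds with high probability for each fixed $\ell>0$, with constants independent of $\mathcal T$ and $\ell$. Whenever $r\in\mathcal F(x)$ and $h=x-x_*$ satisfies $\ell\le\|h\|\le2^n\ell$, inequality (17) holds with $\kappa=\mu\varepsilon/2$.*

*Consequently, $\mathcal F$ has no zero in this range. The proximal point method, started within distance $2^{n-1}\ell$ of $x_*$, converges at the rate of Theorem 5(b) until it is within distance $\ell$ of $x_*$.*

*Proof.* Let $x_*=0$. Take $a$ from Lemma 5 with $\beta=\mu/8$, and put $b=(c_2a^3)^{1/2}$. We choose $s\in(0,1)$ below and set $\varepsilon_2=s^4/8$. By scaling the graph of $\mathcal T$ and taking a union bound over $n$ scales, it suffices to treat $1/2\le\|h\|\le1$. Define

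$$\mathcal A=\{h:\ \|h\|\le1,\ \|k+Wh\|\le2s^2\text{ for some }k\in\mathcal T(h)\}.$$

We show that $\operatorname w(\mathcal A)\le b\sqrt n$ with high probability.

Let $y=\sum_i\lambda_ih_i$ be a convex combination of points of $\mathcal A$. Since $\mathcal T+W$ is maximal monotone, we can write $y=\hat h+\hat g$, where $\hat g=\hat k+W\hat h$, $\hat k\in\mathcal T(\hat h)$ and $\|\hat h\|\le1$. Monotonicity gives $\hat g^T(\hat h-h_i)\ge-4s^2$. Averaging over $i$, we obtain $\|\hat g\|\le2s$.

For each $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge s$, consider the points $(h,k)$ of the graph of $\mathcal T$ with $t/2\le\|h\|\le t$ and $\|k\|\le3t$. The map $(h,k)\mapsto h+k$ does not decrease distances on the graph. So these points have a deterministic $s$-net with at most $(9t/s)^n$ elements.

Call a net point *active* if $\|k+Wh\|\le4s$. By Lemma 2, this has probability at most $e^n(8C_0Ks/t)^{n-1}$. Summing over $t$ and using Markov's inequality, we see that with high probability fewer than $(C_2K)^n$ points are active, where $C_2$ is an absolute constant.

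Either $\|\hat h\|\le s$, or $(\hat h,\hat k)$ is within $s$ of an active point. Hence $\operatorname{conv}\mathcal A$ is covered by at most $(C_2K)^n+1$ balls of radius $3s$. If $\operatorname w(\mathcal A)\ge b\sqrt n$, the Dvoretzky–Milman theorem and a comparison of volumes show that at least $(b/(18s))^m$ balls are needed. This is impossible for small $s=s(b,K)$.

By Sudakov's inequality, $\mathcal A$ has an $a$-net with at most $e^{an}$ points, which does not depend on $S$. Apply Lemma 5 to the lines spanned by these points. It gives $h^TSh\ge\kappa\|h\|^2$ for all $h\in\mathcal A$ with $\|h\|\ge1/2$.

Now let $r\in\mathcal F(h)$ with $1/2\le\|h\|\le1$. By monotonicity, $h^Tr\ge h^TSh$. If $\|r\|\le s^2\|h\|$, then $h\in\mathcal A$ and (17) follows. Otherwise (17) follows from $\kappa+\varepsilon\le s^4/4$.

Finally, a proximal step satisfies $x_j-x_{j+1}\in\mathcal F(x_{j+1})$. This implies $\|x_{j+1}\|\le\|x_j\|/(1-\varepsilon)\le2\|x_j\|$, so $x_{j+1}$ does not exceed the upper end of the range. The proof of Theorem 5(b) then applies as long as $\|x_{j+1}\|\ge\ell$. QED

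## 4. Final Remarks

Theorem 1 gives a precise form to the expectation in [9] that the residual of a stationary point is unlikely to be a direction of negative curvature. When skew-symmetric noise dominates the indefinite part and $\rho$ satisfies (4), the possible residuals lie near a few subspaces of small dimension. On these subspaces a randomly rotated matrix acts almost as its mean eigenvalue. For skew-symmetric $B$, the sign of this number separates the problems with one stationary point from those with spurious points.

The results are asymptotic, and the constants are far from practical. The proof gives $\varepsilon_0=(2K)^{-O(\mu^{-2}\log(2/\mu))}$. In particular, Corollary 1 does not cover the values $n=10$ and $\rho=1$ used in the experiments of [9]. Theorem 3 produces stationary points that need not be local minimizers, so it does not imply that local methods fail when the trace is negative. We have not treated the case $\tau=o(\|S\|)$, a deterministic matrix $S$, or an indefinite part comparable in size to the noise. For variational inequalities, Theorem 6 requires a prescribed solution and makes no assertion about stationary points of a merit function.
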